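\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mb}{\overline{m}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\PD}{\mathcal{PD}}

\title{A Short Analysis of Hierarchical Splitting for\\ Non-Adaptive Learning of Random Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of an Erd\H{o}s--R\'enyi hypergraph with $n$ vertices and $\mb$ expected hyperedges from non-adaptive hyperedge-detecting queries. For $3$-uniform hypergraphs with $\mb=\Theta(n^{3\theta})$, Pham and Ta proved that hierarchical splitting succeeds with high probability using $\bigO(\mb\log n)$ tests. Its decoding time is $\bigO(\mb^{5/3}\log n)$ for $\theta>2/3$ and $\bigO(\mb^{5/3}\log^2\mb\log n)$ for $\theta\le 2/3$. They later extended the theorem to every fixed uniformity $k$.

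We give a short, self-contained proof of both versions, for the same algorithm and the same constants. One weighted count of hyperedges replaces the classification of block configurations, and no variance is computed. The factor $\log^2\mb$ improves to any $\omega=\omega(n)\to\infty$. With a different choice of tests, only part of the proof is needed, and the decoding time drops to $\bigO(\omega\,\mb\log n)$.
\end{abstract}

\section{Introduction}

In hypergraph learning, the vertices of a hypergraph $H=(V,E)$ are known and its hyperedges are hidden. A \emph{hyperedge-detecting query}, or \emph{test}, names a set of vertices and reveals whether some hyperedge lies inside it. A non-adaptive scheme chooses all its tests in advance and reconstructs $E$ from their outcomes. Its costs are the number of tests and the decoding time.

Pham and Ta~\cite{PT26a} analyzed a hierarchical splitting scheme for random $3$-uniform hypergraphs, and their December 2026 revision~\cite{PT26b} treats every fixed uniformity $k\ge2$. The scheme groups vertices into blocks, discards tuples of blocks that lie in a negative test, and refines the others. The difficulty in the analysis is that a hyperedge can meet a tuple, and the blocks outside it, in many patterns. We show that these patterns never have to be distinguished.

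\subsection{Related Work}

Angluin and Chen studied adaptive learning of graphs~\cite{AC08} and hypergraphs~\cite{AC06}. Non-adaptive learning is much more expensive in the worst case~\cite{AB19}, which motivates random models. Li, Fresacher and Scarlett~\cite{LFS19} showed that $\bigO(\mb\log n)$ non-adaptive tests suffice for Erd\H{o}s--R\'enyi graphs, and Austhof, Reyzin and Tani~\cite{ART25} extended this to hypergraphs. At that number of tests, their decoders examine every potential edge.

Non-adaptive splitting comes from the group testing work of Price and Scarlett~\cite{PS20} and Cheraghchi and Nakos~\cite{CN20}. Ta and Scarlett~\cite{TS25} adapted it to random graphs. Ta~\cite{Ta26} then reached decoding time $\bigO(\mb\log n)$ for graphs, using affine maps to locate a test containing a given pair in constant time.

The closest works are \cite{PT26a,PT26b}. Both define typical hypergraphs through a family of configuration counts, estimate the mean and variance of the number of wrongly retained tuples, and apply Chebyshev's inequality at each level. The revision indexes the counts uniformly and keeps these steps. From these papers we take the algorithm, the plan of first fixing a typical hypergraph, Lemma~\ref{lem:nofn}, the recursion~\eqref{eq:rec}, and the collision probabilities used in Lemma~\ref{lem:survive}. The union bound~\eqref{eq:positive} appears there split into cases; a graph version is in~\cite{AC08}.

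Our only concentration tool, Lemma~\ref{lem:moment}, is a standard moment argument (compare \cite{SSS95,JOR04}), which we prove in full. Section~\ref{sec:discussion} borrows the constant-time lookup principle from~\cite{Ta26}. It implements it by querying tuples of random color classes, a familiar color-coding device in query algorithms (see, e.g.,~\cite{BGKMS18}).

\subsection{Technical Overview and Contributions}

Theorem~\ref{thm:main} contains the main theorems of \cite{PT26a,PT26b}. There are three points of departure.
\begin{itemize}
\item \textbf{One typicality condition.} Given a tuple $T$, we weight each hyperedge by the probability that a random test through $T$ captures it. The total weight is the \emph{load} of $T$. It is a sum of small independent terms, and its mean is bounded by a product with one factor per vertex. This single quantity replaces the edge count and the five parameters $\nu^1_g,\nu^2_g,d^{(1,1)}_g,d^{(1,2)}_g,d^{(2,1)}_g$ of~\cite{PT26a}, their analogues in~\cite{PT26b}, and the case analysis of positive tests.

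\item \textbf{No covariances.} One Bonferroni inequality shows that $j$ non-defective tuples all survive with probability exponentially small in $j$, however they overlap. The moment inequality that controls the load then also controls the number of survivors.

\item \textbf{A shorter route to a faster scheme.} If the tests are unions of $k$ color classes, a tuple can be checked in constant time. Once the loads are bounded, expectations alone then give a decoding time below that of Theorem~\ref{thm:main} (Theorem~\ref{thm:fast}).
\end{itemize}
Table~\ref{tab:results} compares the guarantees.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Reference} & \textbf{Range} & \textbf{Decoding time}\\ \hline
COMP \cite{ART25} & all $\theta$ & $\Omega(n^k)$\\ \hline
Affine splitting \cite{Ta26} & $k=2$ & $\bigO(\mb\log n)$\\ \hline
\cite{PT26a,PT26b} and Theorem~\ref{thm:main}(a) & $\theta>1-1/k$ & $\bigO(\mb^{2-1/k}\log n)$\\ \hline
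\cite{PT26a,PT26b} & $\theta\le1-1/k$ & $\bigO(\mb^{2-1/k}\log^2\mb\log n)$\\ \hline
Theorem~\ref{thm:main}(b), same algorithm & all $\theta$ & $\bigO(\omega\,\mb^{2-1/k}\log n)$\\ \hline
Theorem~\ref{thm:fast}, different tests & all $\theta$ & $\bigO(\omega\,\mb\log n)$\\ \hline
\end{tabular}
\caption{Schemes with $\bigO(\mb\log n)$ tests for $k$-uniform hypergraphs with $\mb=\Theta(n^{k\theta})$. The function $\omega$ may tend to infinity arbitrarily slowly.}
\label{tab:results}
\end{table}

\section{Problem Setup}

Fix $k\ge2$ and $\theta\in(0,1)$. Let $V=\{1,\dots,n\}$, and let each $k$-subset of $V$ belong to $E$ independently with probability $q=\Theta(n^{-k(1-\theta)})$. Put $\mb=q\binom nk=\Theta(n^{k\theta})$. A test $S\subseteq V$ is \emph{positive} if it contains a hyperedge, and \emph{negative} otherwise. The tests are drawn independently of $H$. \emph{With high probability} means with probability $1-o(1)$ over both $H$ and the tests.

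\subsection{Mathematical and Computational Assumptions}

Logarithms are natural unless a base is shown, and $n$ is sufficiently large. Implicit constants may depend on all fixed parameters. As in \cite{PT26a,PT26b}, time is measured on a word RAM in which a stored test assignment or outcome can be read in constant time.

We take $n$ to be a power of $k$. Otherwise, add isolated vertices and define $\mb$ using the new $n$; both quantities change by bounded factors. Our proofs cover the padded hypergraph, since they use only that hyperedges appear independently with probability \emph{at most} $q$. Throughout,
\[
K=\binom{k^2}{k},\qquad c=\max\Bigl\{\tfrac23(2k)^k,\ 8\log(3K)\Bigr\},\qquad p=\frac1{c\,\mb^{1/k}},\qquad t=\lceil\log^2n\rceil .
\]
For $k=3$ we have $K=84$ and $c=144$. Note that $tp=o(1)$.

\subsection{Level Hypergraphs}

The levels are $\ell=\ell_0,\dots,L$, where $\ell_0=\lceil\log_k\mb^{1/k}\rceil$ and $L=\log_kn$. At level $\ell$, cut $V$ into $k^\ell$ equal intervals, called \emph{blocks}. A \emph{tuple} is a set of $k$ distinct blocks of one level, and we identify it with their union. Its \emph{children} are the $K$ tuples of the next level that it contains. A tuple is \emph{defective} if it contains a hyperedge. Thus the defective tuples of level $L$ are exactly the hyperedges. Let $D_\ell$ be the number of defective tuples of level $\ell$.

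\begin{lemma}\label{lem:defective}
At every level, $\EE[D_\ell]\le k^k\mb$. If $\theta>1-1/k$, then with high probability $D_\ell\le2k^k\mb$ for all $\ell$.
\end{lemma}

The proof is in Appendix~\ref{app:level}.

\subsection{Typical Hypergraphs}

For a tuple $T$ and a $k$-set $e$, let $d_T(e)$ be the number of blocks, at the level of $T$, that meet $e$ and lie outside $T$.

\begin{definition}
The \emph{load} of $T$ is
\[
W_T=\sum_{e\in E,\ e\not\subseteq T}p^{\,d_T(e)} .
\]
The hypergraph $H$ is \emph{typical} if $W_T\le5/6$ for every tuple $T$ of every level.
\end{definition}

Fix a typical $H$ and a non-defective tuple $T$. Form a test $S$ by adding to $T$ each other block of its level independently, with probability at most $p$. No hyperedge lies in $T$, and a hyperedge $e$ lies in $S$ with probability at most $p^{d_T(e)}$. Hence
\begin{equation}\label{eq:positive}
\PP(S\text{ is positive})\le W_T\le 5/6 .
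\end{equation}
This is the only use of typicality.

\begin{lemma}\label{lem:typical}
With high probability, $H$ is typical.
\end{lemma}

The proof is in Appendix~\ref{app:typical}.

\section{Hierarchical Splitting for Hypergraph Learning}

We recall the scheme of Pham and Ta and then prove its guarantees.

\subsection{Testing Procedure}

Given constants $C_1,C_2,C'$, let $B=\lceil C_1\mb^{1/k}\rceil$ and $R=\lceil C_2\mb^{1-1/k}\rceil$. A \emph{repetition} at level $\ell$ creates $B$ tests and places each block of that level in one of them, independently and uniformly. A \emph{round} consists of $R$ repetitions. All repetitions are independent.

\begin{algorithm}[H]
\caption{Testing procedure of \cite{PT26a,PT26b}}
\label{alg:test}
\begin{algorithmic}[1]
\STATE Perform one round at each of the levels $\ell_0,\dots,L-1$.
\STATE Perform $\lceil C'\log n\rceil$ rounds at level $L$.
\end{algorithmic}
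\end{algorithm}

\subsection{Decoding Procedure}

A tuple \emph{survives} a round at its level if no negative test of that round contains it. The decoder keeps a set $\PD^{(\ell)}$ of possibly defective tuples.

\begin{algorithm}[H]
\caption{Decoding procedure of \cite{PT26a,PT26b}}
\label{alg:decode}
\begin{algorithmic}[1]
\STATE Let $\PD^{(\ell_0)}$ be the set of all tuples of level $\ell_0$.
\FOR{$\ell=\ell_0,\dots,L-1$}
\STATE Let $\PD^{(\ell+1)}$ be the set of children of those members of $\PD^{(\ell)}$ that survive the round at level $\ell$.
\ENDFOR
\STATE Output the set $\widehat E$ of members of $\PD^{(L)}$ that survive every round at level $L$.
\end{algorithmic}
\end{algorithm}

Let $N_\ell=|\PD^{(\ell)}|$. For $\ell<L$, let $F_\ell$ count the non-defective members of $\PD^{(\ell)}$ that survive. Level $\ell_0$ has at most $k\mb^{1/k}$ blocks, and each survivor has $K$ children, so
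\begin{equation}\label{eq:rec}
N_{\ell_0}\le k^k\mb,\qquad N_{\ell+1}\le K(D_\ell+F_\ell).
\end{equation}
Checking one tuple against one round takes time $\bigO(R)$. Duplicate children can be removed in time $\bigO(N_\ell+\mb)$ by radix sort, since a tuple is described by $\bigO(1)$ digits in base $\lceil\mb\rceil$. The decoding time is therefore
\begin{equation}\label{eq:time}
\bigO(R\Lambda),\qquad\text{where}\qquad \Lambda=\sum_{\ell=\ell_0}^{L-1}(N_\ell+\mb)+N_L\log n .
\end{equation}

\subsection{Algorithmic Guarantees}

\begin{lemma}[No false negatives]\label{lem:nofn}
We always have $E\subseteq\widehat E$.
\end{lemma}

\begin{proof}
A hyperedge $e$ meets at most $k$ blocks of any level. Hence it lies in a tuple of level $\ell_0$, and any tuple of level $\ell<L$ containing $e$ has a child containing $e$. Defective tuples always survive. By induction, every $\PD^{(\ell)}$ has a member containing $e$, and at level $L$ this member is $e$ itself.
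\end{proof}

\begin{theorem}\label{thm:main}
Fix $k\ge2$, $\theta\in(0,1)$, and any constants $C_1\ge c$, $C_2=C_1^k$ and $C'>k$. Let $\omega=\omega(n)\to\infty$. Algorithm~\ref{alg:test} uses $\bigO(\mb\log n)$ tests. With high probability, Algorithm~\ref{alg:decode} returns $\widehat E=E$, and its running time is
\begin{enumerate}[label=(\alph*)]
\item $\bigO(\mb^{2-1/k}\log n)$ if $\theta>1-1/k$;
\item $\bigO(\omega\,\mb^{2-1/k}\log n)$ for every $\theta$.
\end{enumerate}
\end{theorem}

Taking $k=3$ and $\omega=\log^2\mb$ gives \cite[Theorem~1]{PT26a}, for all the constants $C_1\ge155$ and $C'>4$ allowed there. The same $\omega$ gives \cite[Theorem~1]{PT26b}, whose constants satisfy $C_1\ge3(2k)^k\ge c$ and $C'>k+1$.

The proof needs one fact about the tests, which is proved in Appendix~\ref{app:level}.

\begin{lemma}\label{lem:survive}
Fix a typical $H$, and let $1\le j\le t$. Any $j$ distinct non-defective tuples of one level all survive a given round with probability at most $(3K)^{-j}$.
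\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take the claims in turn.
\begin{itemize}
\item \textbf{Number of tests.} There are $\bigO(\log n)$ rounds, each with $BR=\bigO(\mb)$ tests.

\item \textbf{Error probability.} Fix a typical $H$. By Lemma~\ref{lem:survive} with $j=1$, the probability that some $k$-set outside $E$ survives all rounds at level $L$ is at most
\[
n^k(3K)^{-C'\log n}\le n^{k-C'}=o(1).
\]
With Lemmas~\ref{lem:typical} and~\ref{lem:nofn}, this gives $\widehat E=E$ with high probability.

\item \textbf{Decoding time, part (b).} Condition on a typical $H$ and on the rounds before level $\ell<L$. This fixes $\PD^{(\ell)}$ and does not affect the distribution of the round at level $\ell$. By Lemma~\ref{lem:survive} with $j=1$, the conditional mean of $F_\ell$ is at most $N_\ell/(3K)$. Let $I$ be the indicator that $H$ is typical. Then \eqref{eq:rec} and Lemma~\ref{lem:defective} give
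\[
\EE[IN_{\ell+1}]\le Kk^k\mb+\tfrac13\,\EE[IN_\ell].
\]
By induction, $\EE[IN_\ell]\le2Kk^k\mb$ at every level, so $\EE[I\Lambda]=\bigO(\mb\log n)$. By Markov's inequality and Lemma~\ref{lem:typical}, $\Lambda\le\omega\,\mb\log n$ with high probability. Now apply~\eqref{eq:time}.

\item \textbf{Decoding time, part (a).} Under the same conditioning, Lemma~\ref{lem:survive} lets us apply Lemma~\ref{lem:moment} to $F_\ell$, with unit weights and $a=1/(3K)$. Thus $F_\ell\le1.1\,(N_\ell/(3K)+t)$ except with probability at most $1.1^{-t}$. Take a union bound over the levels, and use \eqref{eq:rec} and Lemmas~\ref{lem:defective} and~\ref{lem:typical}. With high probability,
\[
N_{\ell+1}\le 2K(k^k\mb+t)+\tfrac12N_\ell\qquad\text{for all }\ell<L .
\]
On this event $N_\ell\le4K(k^k\mb+t)=\bigO(\mb)$ at every level. Hence $\Lambda=\bigO(\mb\log n)$, and \eqref{eq:time} gives the claim.\qedhere
\end{itemize}
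\end{proof}

\section{Discussion: Decoding Acceleration via Color Classes}
\label{sec:discussion}

The factor $R$ in~\eqref{eq:time} is the cost of searching for tests that contain a given tuple. Pham and Ta~\cite{PT26a} discuss a speed-up that would need a suitable family of almost $3$-wise independent permutations, and~\cite{PT26b} lists faster decoding as an open direction. Since \eqref{eq:positive} does not depend on how the tests are arranged, we can arrange them so that no search is needed.

\begin{theorem}\label{thm:fast}
Fix $k\ge2$ and $\theta\in(0,1)$, and let $\omega\to\infty$. There is a non-adaptive scheme with $\bigO(\mb\log n)$ tests that, with high probability, recovers $E$ in time $\bigO(\omega\,\mb\log n)$.
\end{theorem}

\begin{proof}
Use Algorithms~\ref{alg:test} and~\ref{alg:decode} with $C'=k+1$ and a new kind of round. Draw $r=\lceil6\log(3K)\rceil$ independent uniform colorings of the blocks with $Q=\lceil k/p\rceil$ colors. For each coloring and each sequence of $k$ colors, not necessarily distinct, test the union of those color classes. A round then has $rQ^k=\bigO(\mb)$ tests.

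Under each coloring, the colors of the blocks of a tuple $T$, read from left to right, index a test containing $T$. Say that $T$ survives the round if these $r$ tests are all positive. This takes time $\bigO(1)$ to check, so the decoding time is $\bigO(\Lambda)$. Defective tuples always survive, so Lemma~\ref{lem:nofn} still holds.

Given the colors of the blocks of $T$, each other block joins the indexed test independently, with probability at most $k/Q\le p$. If $H$ is typical and $T$ is non-defective, then by~\eqref{eq:positive} $T$ survives with probability at most $(5/6)^r\le1/(3K)$. This is the case $j=1$ of Lemma~\ref{lem:survive}. The proofs of the error bound and of part~(b) of Theorem~\ref{thm:main} used only this case. They give $\widehat E=E$ and $\Lambda\le\omega\,\mb\log n$ with high probability.
\end{proof}

With $\omega=\log n$, this time is below both bounds of Pham and Ta. The existence of a scheme with their guarantees thus needs neither Lemma~\ref{lem:survive}, nor the second half of Lemma~\ref{lem:defective}, nor the proof of part~(a). For $k=2$, the result of~\cite{Ta26} is stronger than Theorem~\ref{thm:fast}: it has no factor $\omega$ and covers a wider range of $\mb$.

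\section{Conclusion}

The guarantees of hierarchical splitting follow from one load bound and one elementary moment inequality. The same load bound gives nearly linear decoding time for every fixed $k$. We have not tried to remove the factor $\omega$ or to optimize the dependence on $k$.

\appendix

\section{A Probabilistic Inequality}

\begin{lemma}\label{lem:moment}
Let $Z=\sum_iw_iX_i$ be a finite sum of indicator variables $X_i$ with weights $w_i\in[0,w]$. Suppose that, for each $j\le t$, any $j$ distinct indicators all equal $1$ with probability at most $a^j$. Put $\mu=a\sum_iw_i$. Then
\[
\PP\bigl(Z>1.1\,(\mu+tw)\bigr)\le1.1^{-t}.
\]
\end{lemma}

\begin{proof}
Expanding the power gives
\[
\EE[Z^t]\le\sum_{i_1,\dots,i_t}w_{i_1}\cdots w_{i_t}\,a^{|\{i_1,\dots,i_t\}|}\le(\mu+tw)^t .
\]
For the second inequality, sum over the indices from last to first. Given the earlier indices, the new values of an index contribute at most $\mu$ in total, and the repeated values at most $tw$. Markov's inequality for $Z^t$ finishes the proof.
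\end{proof}

Since $t\ge\log^2n$, the probability $1.1^{-t}$ remains $o(1)$ after a union bound over polynomially many events.

\section{Proof of Lemma~\ref{lem:typical} (Typicality)}
\label{app:typical}

Fix a tuple $T$ and put $s=n/\mb^{1/k}$. Every block has at most $s$ vertices, and $pn=s/c\le s$.

Each $k$-set $e\not\subseteq T$ has at least $(k-1)!$ orderings $(x_1,\dots,x_k)$ with $x_1\notin T$. In such an ordering, give $x_i$ the factor $p$ if its block lies outside $T$ and contains no earlier vertex of the ordering. Otherwise give it the factor $1$. The product of the factors is $p^{d_T(e)}$.

Summed over $x_1\notin T$, the first factor totals at most $pn=s/c$. Given $x_1,\dots,x_{i-1}$, at most $2k-1$ blocks yield the factor $1$. Summed over $x_i$, the $i$-th factor therefore totals at most $(2k-1)s+pn\le2ks$. Consequently,
\[
q\sum_{e\not\subseteq T}p^{\,d_T(e)}
\le\frac q{(k-1)!}\cdot\frac sc\,(2ks)^{k-1}
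=\frac{qn^k}{k!\,\mb}\cdot\frac{(2k)^k}{2c}
\le\frac34+o(1),
\]
where the sum runs over all $k$-sets not contained in $T$.

Apply Lemma~\ref{lem:moment} to $W_T$, with the indicators of the events $e\in E$, with $a=q$, and with $w=p$. Since $tp=o(1)$ and $1.1\cdot\frac34<\frac56$, we get $\PP(W_T>5/6)\le1.1^{-t}$. A union bound over the at most $(L+1)n^k$ tuples completes the proof.\qed

\section{Analysis of a Single Level}
\label{app:level}

\subsection{Proof of Lemma~\ref{lem:defective}}

Let $g=k^\ell\ge k$. For a $k$-set $e$, let $w_e$ be the number of tuples of level $\ell$ containing $e$. Then $D_\ell\le\sum_{e\in E}w_e$. Each tuple has $kn/g$ vertices, so double counting over all $k$-sets gives
\[
q\sum_ew_e=q\binom gk\binom{kn/g}{k}\le q\,g^k\Bigl(\frac kg\Bigr)^k\binom nk=k^k\mb .
\]
This bounds $\EE[D_\ell]$. A tuple containing $e$ must include the block of the first vertex of $e$, so $w_e\le n^{k-1}$. If $\theta>1-1/k$, then $tn^{k-1}=o(\mb)$. Lemma~\ref{lem:moment} with $a=q$ and $w=n^{k-1}$ then gives $\PP(D_\ell>2k^k\mb)\le1.1^{-t}$. Take a union bound over the levels.\qed

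\subsection{Proof of Lemma~\ref{lem:survive}}

Consider one repetition. Call a tuple \emph{gathered} if all its blocks are placed in the same test, which has probability $B^{1-k}$. Given that a non-defective tuple is gathered in a particular test, the other blocks join that test independently with probability $1/B\le p$. By~\eqref{eq:positive}, the tuple therefore lies in a negative test with probability at least $B^{1-k}/6$.

Two distinct tuples $T,T'$ are both gathered with probability at most $B^{-k}$. Indeed, choose a block of $T'$ outside $T$ and place it last. The earlier placements gather $T$ with probability $B^{1-k}$, and at most one of the $B$ choices for the last block gathers $T'$.

By Bonferroni's inequality, at least one of the $j$ given tuples lies in a negative test of this repetition with probability at least
\[
\frac{j}{6B^{k-1}}-\frac{j^2}{B^k}\ge\frac{j}{7B^{k-1}},
\]
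because $j\le t=o(B)$. The $R$ repetitions are independent, and $R/B^{k-1}\to C_1$. Hence all $j$ tuples survive the round with probability at most
\[
\exp\Bigl(-\frac{jR}{7B^{k-1}}\Bigr)\le\exp\Bigl(-\frac{jC_1}8\Bigr)\le(3K)^{-j},
\]
where the last step uses $C_1\ge c\ge8\log(3K)$.\qed

\end{document}
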